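# Limits of transversality in infinite dimensional linear programming

Claude

*Autonomous unpublished manuscript*

Romeijn, Smith and Bean proved strong duality for infinite staircase linear programs with uniformly bounded data, provided weak duality holds and the dual prices tend to zero. This transversality condition depends on how the constraints are written, so one may hope to secure it by rewriting them once for all costs. We show that this is impossible for a capacity planning problem with five variables per period and a two-parameter family of costs. In every uniformly bounded formulation, whatever its auxiliary variables, transversality fails for almost every cost in the family. If in addition the matrices linking consecutive periods are nonnegative, then for almost every such cost no dual solution has an objective series that converges to the optimal value. Both conclusions fail if the number of variables and constraints per period may grow, however slowly. By contrast, every smooth convex body of positive curvature has a uniformly bounded formulation in which each cost has optimal prices tending to zero.

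*Key words:* Infinite dimensional linear program, duality, transversality, extended formulation, lower bound.

## 1. Introduction

Our subject is the staircase linear program

$$\text{(P)}\qquad \min \sum_{i=1}^\infty c_i'x_i$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\qquad 0\le x_i\le u_i\qquad(i=1,2,\dots),$$

together with its natural dual

$$\text{(D)}\qquad \max \sum_{i=1}^\infty (b_i'y_{i1}-u_i'y_{i2})$$

subject to

$$A_{ii}'y_{i1}+A_{i+1,i}'y_{i+1,1}-y_{i2}\le c_i,\qquad y_{i1},y_{i2}\ge0\qquad(i=1,2,\dots).$$

Here $x_i\in\mathbb R^{n_i}$, $b_i\in\mathbb R^{m_i}$ and $A_{10}=0$. We call $i$ a period and $A_{i+1,i}$ its *carryover* matrix.

Since the dual series may diverge, Romeijn, Smith and Bean (1992), henceforth RSB, replace it by the upper limit $B(y)$ of its partial sums. They prove weak duality and the absence of a gap when the carryover is eventually nonnegative. Their main result, Theorem 4.3, yields an optimal dual solution under three conditions: uniformly bounded data, weak duality, and *transversality*. The last means that $y_{i1}\to0$ for some accumulation point $y$ of finite horizon dual optima.

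Transversality is a property of the constraint matrices. For example, let the decision be a point of a disc in the open unit square. Carry the point forward unchanged, and impose one tangent inequality per period. If the cost $c$ is normal to none of these tangents, complementary slackness prices the carried point at $c$ forever. Yet the disc has another uniformly bounded description in which every cost has optimal prices tending to zero (Theorem 5.3). If such a description always existed, transversality would only be a matter of careful modelling. We show that it need not exist.

Earlier work on duality takes the constraints as given. This is true of the gap example of Duffin and Karlovitz (1965), the truncation results of Grinold (1977), and the necessary and sufficient conditions that Romeijn and Smith (1998) obtain under a regularity assumption. Ghate (2015) and Basu, Martin and Ryan (2017) vary the underlying spaces. We allow new variables, new constraints, and a new division into periods.

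Lower bounds over all formulations originate with Yannakakis (1991) and were extended to conic formulations by Gouveia, Parrilo and Thomas (2013). We borrow their view of a dual solution as a factorization of a slack function. The closest precedent is the theorem of Fawzi (2019) that the $3\times3$ semidefinite cone has no second-order cone representation, and our example has essentially the same slack function. Averkov (2019) and Saunderson (2020) generalized that theorem by exploiting short chains of subspaces or faces, an idea we also use. Their Ramsey arguments require finitely many cones. In our setting there are infinitely many periods, the prices may decay arbitrarily slowly, and an exact formulation does exist.

Our argument cuts a formulation at a late period. Complementary slackness then gives a matrix of bounded rank that recognizes approximate incidence between points and lines, and we show that its accuracy is limited by its rank. Göös, Harms, Richter and Sofronova (2026) prove a different kind of lower bound for exact point–line incidence, in randomized communication.

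Throughout, the word formulation has the following meaning.

**Definition.** A *formulation* of a nonempty compact convex set $K\subset\mathbb R^n$ consists of a constraint system as in (P), with feasible region $X$, and matrices $Z_i$ such that

$$\sum_{i=1}^\infty\max_{0\le x_i\le u_i}\|Z_ix_i\|<\infty,\qquad z(X)=K,\quad\text{where } z(x)=\sum_{i=1}^\infty Z_ix_i .$$

A cost $c\in\mathbb R^n$ gives the instance of (P) with $c_i=Z_i'c$. The formulation is *uniformly bounded* if there are constants with $m_i\le\bar m$, $n_i\le\bar n$, $(u_i)_j\le\bar u$ and $|(A_{i+1,i})_{kl}|\le\bar a$ for all indices.

A formulation is chosen before the cost. Its data are arbitrary real numbers and need not be stationary or computable.

Section 2 measures the part of the cost that a price system leaves unexplained. Section 3 proves the rank bound for points and lines. Section 4 applies it to capacity planning and contains the main results. Section 5 shows that their hypotheses cannot be dropped, and that curvature alone is no obstacle.

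## 2. Mathematical preliminaries

We keep the notation of RSB. The feasible regions of (P) and (D) are $X$ and $Y$, with the product topology. The primal objective is $C(x)$ and its minimum is $C^*$. The $N$th partial sums of the two objectives are $C(x;N)$ and $B(y;N)$. The program (P($N$)) retains the first $N$ periods, (D($N$)) is its ordinary dual, and $C^*(N)$ is their common value. The set of accumulation points of optimal solutions of (D($N$)) as $N\to\infty$ is $Y^*(\infty)$.

Every formulation satisfies the standing assumptions of RSB for every cost. Hence $X$ is compact, $C$ is continuous, $C^*(N)\to C^*$ (Schochetman and Smith, 1992), and $Y^*(\infty)\subseteq Y$ (RSB, Lemma 4.1). An equation stands for two inequalities and has a price of either sign. The vector of ones is $e$.

For $x\in X$ and $y\in Y$, put

$$
\begin{aligned}
F_N(y,x)=\sum_{i=1}^N\Big[\,&y_{i1}'(A_{i,i-1}x_{i-1}+A_{ii}x_i-b_i)+y_{i2}'(u_i-x_i)\\
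&+(c_i-A_{ii}'y_{i1}-A_{i+1,i}'y_{i+1,1}+y_{i2})'x_i\Big],\\
T_N(y,x)=\ &y_{N+1,1}'A_{N+1,N}x_N .
\end{aligned}
$$

Thus $F_N$ is a nonnegative combination of the slacks of (P($N$)), bounds included, and it is nondecreasing in $N$. Telescoping gives

$$C(x;N)-B(y;N)=F_N(y,x)+T_N(y,x).\tag{1}$$

Call $y\in Y$ *supporting* if $F_N(y,x)\le C(x)-C^*$ for all $x\in X$ and all $N$. Its *residual* is

$$R(y)=\lim_{N\to\infty}R_N(y),\qquad R_N(y)=\max_{x\in X}\,[\,C(x)-C^*-F_N(y,x)\,].$$

The numbers $R_N(y)$ are nonnegative and nonincreasing.

**Lemma 2.1.**

(a) *Every $y\in Y^*(\infty)$ is supporting.*

(b) *If $y\in Y$, $B(y)=C^*$ and $\liminf_N T_N(y,x)\ge0$ for all $x\in X$, then $y$ is supporting.*

(c) *In a uniformly bounded formulation, every supporting $y$ satisfies*

$$R(y)\le\bar n\bar a\bar u\,\liminf_{i\to\infty}e'y_{i1}.$$

*Under weak duality it is enough that $\bar a>0$ bound the carryover entries from above.*

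**Proof.** (a) Let $y(M)$ be optimal for (D($M$)), extended by zeros. For $N<M$, identity (1) gives

$$F_N(y(M),x)\le F_M(y(M),x)=C(x;M)-C^*(M).$$

Let $M\to\infty$ along a subsequence on which $y(M)\to y$.

(b) For $M\ge N$ we have $F_N(y,x)\le C(x;M)-B(y;M)-T_M(y,x)$. Let $M\to\infty$ along a subsequence on which $B(y;M)\to C^*$.

(c) If $x^*$ is optimal, then $F_N(y,x^*)=0$. Applying (1) to $x$ and $x^*$ gives, uniformly in $x$,

$$C(x)-C^*-F_N(y,x)=T_N(y,x)-T_N(y,x^*)+o(1)\le\bar n\bar a\bar u\,e'y_{N+1,1}+o(1).$$

Under weak duality, $T_N(y,x^*)=C(x^*;N)-B(y;N)$ has nonnegative lower limit, so only an upper bound on $T_N(y,x)$ is needed. □

## 3. A rank bound for points and lines

Let $\Omega=[0,1)^2$, and write $|\cdot|$ for area. For $p,q\in\Omega$ put

$$\delta(p,q)=p_2+q_2-p_1q_1 .$$

We regard $p$ as a point and $q$ as a line, and call $(p,q)$ a *flag* if $\delta(p,q)=0$. Let $\nu$ be the measure $dp_1\,dq_1\,dq_2$ on flags, viewed as a measure on $\Omega\times\Omega$. It also equals $dp_1\,dq_1\,dp_2$, so it is symmetric in $p$ and $q$. Its total mass is at most one.

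A *step kernel of rank at most $D$* is a function $H(p,q)=f(p)'g(q)$, where $f,g:\Omega\to\mathbb R^D$ are Borel maps with finitely many values. The number of values is unrestricted.

The first lemma is a standard $L^2$ estimate of the kind used by Córdoba (1977).

**Lemma 3.1.** *For Borel sets $\Gamma,G\subseteq\Omega$,*

$$\nu(\Gamma\times G)\le\sqrt3\,|\Gamma|^{3/4}|G|^{1/2}.$$

**Proof.** We may assume $|\Gamma|>0$. Let $\ell(q)$ be the measure of $\{s:(s,sq_1-q_2)\in\Gamma\}$. Expanding the square gives

$$\int_\Omega\ell(q)^2\,dq\le\int_\Gamma\int_0^1\int_{\mathbb R}1_\Gamma\big(p+(t,tq_1)\big)\,dt\,dq_1\,dp.$$

The range $|t|\le|\Gamma|^{1/2}$ contributes at most $2|\Gamma|^{1/2}$ to the inner double integral. The rest contributes at most $|\Gamma|^{1/2}$, because $(t,q_1)\mapsto(t,tq_1)$ is injective there with Jacobian $|t|$. Hence $\int\ell^2\le3|\Gamma|^{3/2}$. Now apply the Cauchy–Schwarz inequality to $\nu(\Gamma\times G)=\int_G\ell$. □

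Let $U$ and $W$ be Borel maps, with finitely many values, from $\Omega$ to the linear subspaces of $\mathbb R^D$. Call the pair *$\eta$-faithful* if $\dim U$ and $\dim W$ are constant and

$$U(p)\subseteq W(q)\quad\Longrightarrow\quad|\delta(p,q)|\le\eta .$$

Its *height* is $\dim W-\dim U$. The next lemma lowers the height at a cost that does not depend on the number of values. It uses the stopping squares of Calderón and Zygmund (1952).

**Lemma 3.2.** *Let $(U,W)$ be $\eta$-faithful, with $\nu\{U(p)\subseteq W(q)\}\ge\mu>0$. Put $\tau=(\mu/56)^4$ and suppose $2\eta<\tau$. Then there is an $\eta$-faithful pair $(\tilde U,\tilde W)$, of height smaller by one, with*

$$\nu\{\tilde U(p)\subseteq\tilde W(q)\}\ge\tau\mu.$$

**Proof.** Let $E$ be the set of flags with $U(p)\subseteq W(q)$. Call a level set of $U$ or $W$ *small* if its area is less than $\tau$. If $(p,q)\in E$, the level set of $W$ through $q$ lies in $\{\tilde q:|\delta(p,\tilde q)|\le\eta\}$, so it is small. Likewise the level set of $U$ through $p$ is small.

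For each small level set, take the maximal half-open dyadic squares of $\Omega$ in which it has density at least $\tau$. These *stopping squares* cover almost all of the set, by the Lebesgue density theorem. None of them is $\Omega$, so by maximality the density in each is less than $4\tau$.

After a $\nu$-null set is discarded, each $(p,q)\in E$ has stopping squares $Q_U(p)\ni p$ and $Q_W(q)\ni q$ belonging to its two level sets. The lemma is unchanged if we exchange points with lines and replace $(U,W)$ by $(W^\perp,U^\perp)$. We may therefore assume that

$$E_1=\{(p,q)\in E:\ \operatorname{side}Q_W(q)\le\operatorname{side}Q_U(p)\}$$

has measure at least $\mu/2$.

A *cell* $\Gamma$ is the intersection of a small level set of $U$ with one of its stopping squares $Q$. Distinct cells are disjoint. Let $\rho$ be the side of $Q$, so that $|\Gamma|\ge\tau\rho^2$. Let $U_\Gamma$ be the value of $U$ on $\Gamma$, and put

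$$\mathcal N_\Gamma=\{q\in\Omega:U_\Gamma\subseteq W(q)\}.$$

Call a dyadic square of lines *thin for $\Gamma$* if its side is at most $\rho$, it contains a line through some point of $Q$, and $\mathcal N_\Gamma$ has density less than $8\tau$ in it. Let $G_\Gamma$ be the part of $\mathcal N_\Gamma$ covered by thin squares.

Fix $p^0\in Q$. Every thin square lies in $\{q:|\delta(p^0,q)|\le4\rho\}$, a set of area at most $8\rho$. Summing over the maximal thin squares, which are disjoint, gives

$$|G_\Gamma|\le64\tau\rho\le64\,\tau^{1/2}|\Gamma|^{1/2}.$$

By Lemma 3.1,

$$\nu(\Gamma\times G_\Gamma)\le8\sqrt3\,\tau^{1/4}|\Gamma|\le\tfrac14\mu|\Gamma|.$$

Removing all the sets $\Gamma\times G_\Gamma$ from $E_1$ therefore leaves a set $E_2$ with $\nu(E_2)\ge\mu/4$.

Let $(p,q)\in E_2$, and let $\Gamma$ be the cell of $p$. Then $q\in\mathcal N_\Gamma\setminus G_\Gamma$, so $Q_W(q)$ is not thin for $\Gamma$. This square meets the first two conditions for thinness, so $\mathcal N_\Gamma$ has density at least $8\tau$ in it. The level set of $W$ through $q$ has density less than $4\tau$ in it. Consequently a fraction at least $4\tau$ of the lines $\tilde q\in Q_W(q)$ satisfy

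$$U(p)\subseteq W(\tilde q),\qquad W(\tilde q)\ne W(q).\tag{2}$$

For $\omega\in\Omega$, let $q^\omega$ be the image of $\omega$ under the homothety of $\Omega$ onto $Q_W(q)$. Put $q^\omega=q$ if $q$ has no stopping square. By Fubini's theorem, there is an $\omega$ for which (2) holds with $\tilde q=q^\omega$ on a subset $E_3\subseteq E_2$ of measure at least $\tau\mu$.

Set $\tilde U=U$. If $W(q^\omega)\ne W(q)$, their intersection is a proper subspace of $W(q)$, because the dimensions are equal. In that case let $\tilde W(q)$ be a hyperplane of $W(q)$ containing the intersection. Otherwise let it be any hyperplane of $W(q)$. Make one choice for each of the finitely many pairs $(W(q),W(q^\omega))$.

The new pair is $\eta$-faithful because $\tilde W\subseteq W$. Its height is smaller by one, and $\tilde U(p)\subseteq\tilde W(q)$ on $E_3$. □

**Theorem 3.3.** *Let $H$ be a step kernel of rank at most $D$ such that $H(p,q)=0$ implies $|\delta(p,q)|\le\eta$. Then*

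$$\nu\{H=0\}\le56\,(2\eta)^{5^{-D}}.$$

**Proof.** Let $\mu=\nu\{H=0\}$. We may assume $\mu>0$ and $2\eta<1$. Then $H$ has no identically zero row or column, so in $H=f'g$ neither $f$ nor $g$ vanishes anywhere. In particular $D\ge2$. The pair $U(p)=\operatorname{span}f(p)$, $W(q)=g(q)^\perp$ is $\eta$-faithful and has height $D-2$.

Put $\mu_j=56(\mu/56)^{5^j}$ and $\tau_j=(\mu_j/56)^4$, so that $\mu_{j+1}=\tau_j\mu_j$. Suppose $2\eta<(\mu/56)^{5^D}$. Then $2\eta<\tau_j$ for $0\le j\le D-2$, and Lemma 3.2 applies $D-1$ times in succession. It produces a pair of height $-1$ with $U(p)\subseteq W(q)$ on a set of positive measure, which is impossible. □

## 4. An application to capacity planning over an infinite horizon

Let $V=(\frac12,1)\times(0,\frac14)$. For $q\in V$ define

$$a(q)=(1,\ q_1^2,\ 2q_1,\ 2q_2,\ 2q_1q_2)',\qquad d(q)=2q_1+2q_1q_2-q_2^2 .$$

All these numbers are positive. Let $q^1,q^2,\dots$ list the rational points of $V$.

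Five kinds of capacity are bought in the first period at prices $a(q)$, and may later be discarded. In period $i$ their productivities are $a(q^i)$ and demand is $d(q^i)$:

$$\text{(CP)}\qquad\min\ a(q)'x_1$$

subject to

$$x_{i-1}-x_i\ge0\quad(i\ge2),\qquad a(q^i)'x_i\ge d(q^i),\quad 0\le x_i\le e\quad(i\ge1).$$

With $z(x)=x_1$, this is a formulation of

$$K_0=\{z\in[0,1]^5:\ a(q)'z\ge d(q)\text{ for all }q\in V\}.$$

It is uniformly bounded and has nonnegative carryover, so weak duality holds and there is no gap. In the rest of this section we consider *arbitrary* formulations of $K_0$.

For $p\in\Omega$ let

$$\zeta(p)=(p_2^2,\ p_1^2,\ 1-p_1p_2,\ p_2,\ 1-p_1)'.$$

Direct expansion gives

$$a(q)'\zeta(p)-d(q)=\delta(p,q)^2,\tag{3}$$

so $\zeta(p)\in K_0$. Each line $q\in V$ contains a point of $\Omega$ with abscissa $p_1$ for every $p_1\in[\frac12,1)$. It follows that $C^*=d(q)$ for the cost $a(q)$, and that

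$$\nu(\Omega\times G)\ge\tfrac12|G|\qquad\text{for Borel }G\subseteq V.\tag{4}$$

Given a formulation of $K_0$, choose for each $p\in\Omega$ a solution $x(p)\in X$ with $z(x(p))=\zeta(p)$. Neither this choice nor the set $G$ in the next lemma needs to be measurable.

**Lemma 4.1.** *Fix $N$ and $\varepsilon>0$. For each $q$ in a set $G\subseteq V$, let $y(q)$ be supporting for the cost $a(q)$. Then there are a Borel set $\hat G$ with $G\subseteq\hat G\subseteq V$, and Borel maps $p\mapsto\hat p$ from $\Omega$ to $\Omega$ and $q\mapsto\hat q$ from $\hat G$ to $G$, each with finitely many values, such that for all $p\in\Omega$ and $q\in\hat G$,*

$$|\delta(\hat p,\hat q)-\delta(p,q)|\le\sqrt\varepsilon,$$

$$\delta(p,q)=0\quad\Longrightarrow\quad F_N(y(\hat q),x(\hat p))=0 .$$

**Proof.** Let $g_k(x)\ge0$ be the finitely many constraints of (P($N$)), bounds included. Define

$$I(p)=\{k:\ g_k(x)=0\text{ for all }x\in X\text{ with }z(x)=\zeta(p)\},$$

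$$J(q)=\{k:\ g_k(x)=0\text{ for all }x\in X\text{ with }a(q)'z(x)=d(q)\}.$$

Since $X$ is compact, the maximum of $g_k$ over either of these subsets of $X$ is upper semicontinuous in the parameter. Hence $I$ and $J$ are Borel. If $(p,q)$ is a flag, then (3) gives $J(q)\subseteq I(p)$.

Partition $\Omega$ by the value of $I$ and $V$ by the value of $J$, and refine both partitions by a grid of mesh $\sqrt\varepsilon/4$. Let $\hat G$ be the union of the classes of $V$ that meet $G$. Choose a representative $\hat p$ of each class of $\Omega$, and a representative $\hat q\in G$ of each class in $\hat G$. The first assertion follows from the choice of mesh.

Now let $(p,q)$ be a flag. The function $F_N(y(\hat q),\cdot)$ is a nonnegative combination of the $g_k$, and it vanishes at every optimal solution for the cost $a(\hat q)$. Every $k$ with a positive coefficient thus lies in

$$J(\hat q)=J(q)\subseteq I(p)=I(\hat p).$$

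All these $g_k$ vanish at $x(\hat p)$. □

We can now prove the main lower bound.

**Theorem 4.2.** *Take any formulation of $K_0$ in which $\operatorname{rank}A_{i+1,i}\le r$ for infinitely many $i$. For every $\varepsilon>0$, the set of $q\in V$ whose cost $a(q)$ has a supporting $y$ with $R(y)<\varepsilon$ has outer measure at most*

$$113\,\varepsilon^{\kappa},\qquad\kappa=\tfrac12\,5^{-r-6}.$$

*In particular, for almost every $q\in V$ there is no supporting $y$ with residual zero.*

**Proof.** Let $G_N$ be the set of $q$ that have a supporting $y(q)$ with $R_N(y(q))<\varepsilon$. These sets increase to the set in question. Lebesgue outer measure is continuous along increasing sequences, so it suffices to bound the outer measure of $G_N$ when $\operatorname{rank}A_{N+1,N}\le r$.

Apply Lemma 4.1 to $G=G_N$. Put $H(p,q)=F_N(y(\hat q),x(\hat p))$ for $q\in\hat G$, and $H(p,q)=1$ for the other $q\in\Omega$. For $q\in\hat G$, identity (1) reads

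$$H(p,q)=a(\hat q)'\sum_{i=1}^NZ_ix_i(\hat p)-B(y(\hat q);N)-y_{N+1,1}(\hat q)'A_{N+1,N}\,x_N(\hat p).\tag{5}$$

The three terms have ranks at most $5$, $1$ and $r$. The values outside $\hat G$ do not depend on $p$ and can be absorbed into the second term. So $H$ is a step kernel of rank at most $r+6$.

If $H(p,q)=0$, then (3) and $R_N(y(\hat q))<\varepsilon$ give $\delta(\hat p,\hat q)^2<\varepsilon$, whence $|\delta(p,q)|\le2\sqrt\varepsilon$. Also, $H$ vanishes at every flag with $q\in\hat G$. By (4) and Theorem 3.3,

$$|\hat G|\le2\nu\{H=0\}\le112\,(4\sqrt\varepsilon)^{2\kappa}\le113\,\varepsilon^\kappa.\qquad\square$$

**Corollary 4.3** (Failure of Transversality). *Take any uniformly bounded formulation of $K_0$. For almost every $q\in V$, the following hold for the cost $a(q)$.*

(a) *Every $y\in Y^*(\infty)$ satisfies $\liminf_i e'y_{i1}>0$.*

(b) *No $y\in Y$ satisfies both $B(y)=C^*$ and $y_{i1}\to0$.*

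**Proof.** By Lemma 2.1, a solution violating (a) or (b) is supporting and has residual zero. In case (b) we use that $y_{i1}\to0$ forces $T_N\to0$. Apply Theorem 4.2 with $r=\bar n$. □

**Remarks.** (a) Part (a) does not use the bound on $m_i$. Under weak duality it needs only an upper bound on the carryover entries. It therefore excludes the hypotheses of Theorem 4.3 of RSB both as stated and as relaxed in the remarks that follow it.

(b) An exceptional null set is unavoidable. In (CP) itself, each cost $a(q^i)$ has an optimal dual solution of finite support.

The costs $a(q)$ form a thin subset of $\mathbb R^5$, but the failure also occurs for a single cost and almost every initial endowment in an open set.

**Corollary 4.4.** *There is a nonempty open set $\Sigma\subset\mathbb R^4$ with the following property. Take any uniformly bounded formulation of $K_0$ with $Z_i=0$ for $i\ge2$. Add the equations $(z_2,\dots,z_5)=\sigma$ to its first period, and minimize $z_1$. Then, for almost every $\sigma\in\Sigma$, no $y\in Y^*(\infty)$ has $y_{i1}\to0$.*

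**Proof.** For $q\in V$ and $\frac12<s<t<1$, let $p^s,p^t$ be the points of the line $q$ with abscissae $s,t$. Let $\sigma$ be the last four coordinates of $z^*=\frac12(\zeta(p^s)+\zeta(p^t))$. From $\sigma$ we recover smoothly the mean and variance of the two abscissae, hence $s$ and $t$, and then $q$ by linear regression. So $(q,s,t)\mapsto\sigma$ is a diffeomorphism onto an open set $\Sigma$. Under the added equations, $z_1-z_1^*=a(q)'z-d(q)\ge0$. Thus any $x^*\in X$ with $z(x^*)=z^*$ is optimal.

Suppose $y\in Y^*(\infty)$ has $y_{i1}\to0$, and let $\pi\in\mathbb R^4$ be its prices for the added equations. Deleting them leaves a dual feasible $\tilde y$ for the original formulation and the cost $c=(1,-\pi)$. By Lemma 2.1(a), $F_N(\tilde y,x^*)=0$. Since $T_N\to0$ uniformly, (1) gives

$$F_N(\tilde y,x)\uparrow c'(z(x)-z^*)\qquad\text{uniformly on }X.$$

Hence $z^*$ minimizes $c$ over $K_0$, and $\tilde y$ is supporting with residual zero.

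The quadratic $c'(\zeta(p)-z^*)$ is nonnegative on $\Omega$ and vanishes at the interior points $p^s$ and $p^t$. It is therefore a multiple of $\delta(p,q)^2$. Its coefficient of $p_2^2$ is one, so $c=a(q)$. Theorem 4.2 confines $q$, and hence $\sigma$, to a null set. □

Under the sign condition that RSB use for weak duality, the dual (D) in its original form has no optimal solution at all.

**Theorem 4.5** (Failure of Dual Attainment). *Take any formulation of $K_0$ in which $A_{i+1,i}\ge0$ for all large $i$ and $n_i\le\bar n$ for infinitely many $i$. For almost every $q\in V$, the cost $a(q)$ has no $y\in Y$ whose objective series converges to $C^*$.*

**Proof.** Such a $y$ would be supporting, by Lemma 2.1(b). Fix $0<\varepsilon<1$. Let $G_N$ be the set of $q$ that have a supporting $y(q)$ with $|B(y(q);M)-d(q)|\le\varepsilon$ for all $M\ge N$. These sets increase, and their union contains the set in question.

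Consider any $N$ with $n_N\le\bar n$ that is large enough that $A_{N+1,N}\ge0$ and $|C(x)-C(x;N)|\le\varepsilon$ for all $x\in X$ and $q\in V$. Apply Lemma 4.1 to $G_N$. Write $F$ and $T$ for the values of $F_N$ and $T_N$ at $(y(\hat q),x(\hat p))$. By (1) and (3),

$$|F+T-\delta(\hat p,\hat q)^2|\le2\varepsilon.\tag{6}$$

Here $T=\sum_j\pi_j(\hat q)\xi_j(\hat p)$, where $\pi=A_{N+1,N}'y_{N+1,1}\ge0$ and $\xi=x_N\ge0$. Since $\delta^2\le4$, each product is at most $6$. Discard the terms in which $\xi_j$ is identically zero. Rescale the others so that $\max\xi_j=1$, and hence $\pi_j\le6$.

Replace by zero every value of $\pi_j$ or $\xi_j$ that is at most $2\sqrt\varepsilon$, and call the resulting sum $\tilde T$. Then

$$0\le T-\tilde T\le12\bar n\sqrt\varepsilon,\qquad\qquad\tilde T\ne0\ \Longrightarrow\ T>4\varepsilon .$$

Put $H=F+\tilde T$ for $q\in\hat G$, and $H=1$ elsewhere. As in (5), $H$ is a step kernel of rank at most $D=2\bar n+6$.

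At a flag with $q\in\hat G$ we have $F=0$ and $\delta(\hat p,\hat q)^2\le\varepsilon$. Then (6) gives $T\le3\varepsilon$, so $H=0$. Conversely, if $H(p,q)=0$, then (6) gives $\delta(\hat p,\hat q)^2\le14\bar n\sqrt\varepsilon$, and so

$$|\delta(p,q)|\le\eta:=\sqrt\varepsilon+(14\bar n)^{1/2}\varepsilon^{1/4}.$$

By (4) and Theorem 3.3, the outer measure of $G_N$ is at most $112(2\eta)^{5^{-D}}$. Let $N\to\infty$ and then $\varepsilon\to0$. □

The dual solutions with convergent series still have supremal value $C^*$, since the proof of Theorem 3.2 of RSB approaches $C^*$ through such solutions. Only attainment fails.

## 5. Sharpness

Theorem 4.5 combines three requirements: a bounded number of variables per period, a convergent dual series, and nonnegative carryover. Any two of them are compatible with dual attainment for all costs. Part (a) below also shows that the bounded rank in Theorem 4.2 cannot be replaced by any growth condition.

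**Theorem 5.1.** *Let $K\subseteq[0,1]^n$ be nonempty, compact and convex.*

(a) *For any sequence $\omega_i\to\infty$, there is a formulation of $K$ with $m_i,n_i\le\omega_i$ for all large $i$, and with all entries of $u_i$ and $A_{i+1,i}$ in $[0,1]$, in which every cost has a supporting $y$ with $R(y)=0$, $\|y_{i1}\|_\infty\to0$ and $B(y;N)\to C^*$.*

(b) *There is a uniformly bounded formulation of $K$ with nonnegative carryover in which every cost has a $y\in Y$ with $\limsup_N B(y;N)=C^*$.*

(c) *There is a uniformly bounded formulation of $K$ in which, for every cost, weak duality holds and some $y\in Y$ has $B(y;N)=C^*$ for all $N$.*

**Proof.** All prices not mentioned below are zero. Write $v(c)=\min_{z\in K}c'z$. Let $c^1,c^2,\dots$ be unit vectors that accumulate at every unit vector.

(a) We iterate the disjunctive formulation of Balas (1998). Take integers $0=k_1\le k_2\le\cdots\to\infty$ and put $h_i=2^{-k_i}$. Let $\mathcal Q_i$ consist of the closed dyadic cubes of side $h_i$ in $[0,1]^n$ that meet $K$. For a cube $Q$, let $\Lambda_Q$ be the $2n$ affine functions that equal $0$ on one facet and $1$ on the opposite facet.

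Period $i$ has a weight $\lambda^i_{Q,w}\in[0,1]$ for each $Q\in\mathcal Q_i$ and each vertex $w$ of $Q$. Write $\lambda^i_Q(\ell)=\sum_w\lambda^i_{Q,w}\ell(w)$. The constraints are $\sum_Q\lambda_Q^i(1)=1$ and, for $i\ge2$,

$$\lambda_Q^{i-1}(\ell)-\sum_{\tilde Q\in\mathcal Q_i,\ \tilde Q\subseteq Q}\lambda^i_{\tilde Q}(\ell)\ge0\qquad(Q\in\mathcal Q_{i-1},\ \ell\in\Lambda_Q).$$

Summing over $Q$ and over a pair of opposite facets shows that these inequalities are all tight. The weights therefore have the same barycenter $z(x)$ in every period. This point is within $h_i$ of $K$ in the maximum norm for every $i$, so it lies in $K$. Each $z\in K$ is obtained from a nested sequence of cubes containing it. The size bounds hold if $k_i$ grows slowly enough.

Given $c$, let $v_Q=\min_{z\in K\cap Q}c'z$. For $Q\in\mathcal Q_i$, the function $c'z-v_Q+h_i\|c\|_1$ takes values in $[0,2h_i\|c\|_1]$ on $Q$. It is thus a combination of $\Lambda_Q$ with coefficients in that interval. Use these coefficients as the prices of the rows for $Q$ in period $i+1$. Price the equation of period $1$ at $C^*-h_1\|c\|_1$, and that of period $i\ge2$ at $(h_{i-1}-h_i)\|c\|_1$.

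The reduced costs are zero in period $1$. For $i\ge2$, the reduced cost of $\lambda^i_{\tilde Q,w}$ is $v_{\tilde Q}-v_Q\ge0$, where $Q\in\mathcal Q_{i-1}$ contains $\tilde Q$. Finally,

$$B(y;N)=C^*-h_N\|c\|_1,\qquad0\le T_N\le2h_N\|c\|_1,$$

and (1) gives the remaining assertions.

(b) Let $\Lambda_i$ consist of the functions $z_j$ and $1-z_j$ for $j\le n$, together with $(c^i)'z-v(c^i)$. Period $i$ has variables $z^i\in[0,1]^n$ and $s^i_\ell\in[0,n]$ for $\ell\in\Lambda_i$. Its constraints are

$$\ell(z^i)-s^i_\ell\ge0\quad(\ell\in\Lambda_i),\qquad s^{i-1}_\ell-\ell(z^i)\ge0\quad(\ell\in\Lambda_{i-1},\ i\ge2).$$

They force $z^i=z^1$, and $z(x)=z^1$ ranges over $K$.

Given $c$, let $\beta_i=\min\{c'z:\ell(z)\ge0\text{ for all }\ell\in\Lambda_i\}$. Finite duality gives an identity $c'z=\beta_i+\sum_\ell\pi^i_\ell\,\ell(z)$ with $\pi^i_\ell\ge0$. Put the price $\pi^i_\ell$ on both rows that contain $s^i_\ell$. All reduced costs vanish, and $B(y;N)=\beta_N\le C^*$. For $c\ne0$, we have $\beta_N\to C^*$ along any subsequence on which $c^N\to c/\|c\|$. The case $c=0$ is trivial.

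(c) Let $\xi^2,\xi^3,\dots$ be dense in $K$. Use variables $(t^i,z^i)\in[0,1]^{n+1}$ and, for $i\ge2$, $\lambda^i\in[0,1]$. The constraints are $t^1=1$ and

$$(t^{i-1},z^{i-1})-(t^i,z^i)-\lambda^i(1,\xi^i)=0\quad(i\ge2),\qquad(c^i)'z^i-v(c^i)t^i\ge0\quad(i\ge1).$$

They imply $(c^i)'z^1\ge v(c^i)$ for all $i$. Every $z^1\in K$ is feasible with $\lambda=0$. So $z(x)=z^1$ ranges over $K$.

The solution with $z^1=\xi^k$ and $\lambda^k=1$ vanishes after period $k$. By (1), $B(y)\le c'\xi^k$ for all $y\in Y$ and all $k$, which gives weak duality. Now price $t^1=1$ at $C^*$ and every balance equation at $(-C^*,c)$. The reduced cost of $\lambda^i$ is $c'\xi^i-C^*\ge0$, the other reduced costs vanish, and $B(y;N)=C^*$. □

We finally show that curvature is not what defeats transversality. Ben-Tal and Nemirovski (2001) approximate the disc by folding it repeatedly along lines of symmetry. When the number of periods is unrestricted, no symmetry is needed.

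Let $K$ be a convex body whose boundary is $C^2$ with positive principal curvatures. For $s,z\in\partial K$, let $c(s)$ be the inward unit normal at $s$, and put $S(s,z)=c(s)'(z-s)$.

**Lemma 5.2.** *There are bounded nonnegative functions $S=S_0,S_1,S_2,\dots$ on $\partial K\times\partial K$, of uniformly bounded rank and tending uniformly to zero, such that for each $k$ all the functions $(S_{k-1}-S_k)(s,\cdot)$ lie in one cone generated by finitely many bounded nonnegative functions.*

**Proof.** See Appendix. □

**Theorem 5.3.** *A convex body whose boundary is $C^2$ with positive principal curvatures has a uniformly bounded formulation with nonnegative carryover in which every cost has a $y\in Y$ with $y_{i1}\to0$ and $B(y;N)\to C^*$.*

**Proof.** Let $\mathcal E_k$ be the span of all the functions $S_{k-1}(s,\cdot)$ and $S_k(s,\cdot)$, with the supremum norm. These spaces have bounded dimension. The intersection of the $k$th cone of Lemma 5.2 with $\mathcal E_k$ is finitely generated. Normalize its generators to norm one, and list them level by level as $\beta_2,\beta_3,\dots$. Put $E_i=\mathcal E_k$ if $\beta_i$ comes from level $k$, and let $E_1$ be the space of affine functions.

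Fix $s$. Subtracting the generators one at a time gives functions

$$S(s,\cdot)=f_1\ge f_2\ge\cdots\ge0,\qquad f_{i-1}-f_i=\alpha_i\beta_i,$$

with $f_i\in E_i\cap E_{i+1}$, $0\le\alpha_i\le\|f_{i-1}\|$ and $\|f_i\|\to0$.

By Auerbach's lemma, every finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Fix such bases for all $E_i$ and $E_{i-1}\cap E_i$. The decision of period $i$ is a linear functional $\phi_i$ on $E_i$, recorded by its values on the basis, which must lie in $[-1,1]$. The constraints are $\phi_1(1)=1$ and, for $i\ge2$,

$$\phi_i(\beta_i)\ge0,\qquad\phi_{i-1}(g)-\phi_i(g)=0\quad\text{for each basis element }g\text{ of }E_{i-1}\cap E_i.$$

All coefficients lie in $[-1,1]$. Let $z(x)$ be the vector of values of $\phi_1$ on the coordinate functions.

For arbitrary linear functionals we have the identity

$$\phi_1(f_1)=\sum_{i=2}^N\big[\phi_{i-1}(f_{i-1})-\phi_i(f_{i-1})+\alpha_i\phi_i(\beta_i)\big]+\phi_N(f_N).\tag{7}$$

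For a feasible solution, letting $N\to\infty$ gives $c(s)'(z(x)-s)\ge0$ for every $s$. Hence $z(x)\in K$. Evaluation at any point of $\partial K$ is feasible, so $z(X)=K$ by convexity.

Every unit cost is $c(s)$ for some $s$. For this cost, price $\phi_1(1)=1$ at $C^*$. In period $i\ge2$, price the inequality at $\alpha_i$ and the equations at the coordinates of $f_{i-1}$. By (7), all reduced costs vanish. The prices are $O(\|f_{i-1}\|)$, and the dual partial sums equal $C^*$.

It remains to reach the form (P) with nonnegative carryover. Write each variable as $\xi^+-\xi^-$, where $\xi^\pm\in[0,1]$ and $\xi^++\xi^-=1$. Remove the negative carryover coefficients by substituting $-\xi^\pm=\xi^\mp-1$. This adds to each row of period $i+1$ a bounded combination of the new equations of period $i$. Giving those equations the compensating prices preserves dual feasibility. The prices still tend to zero, and $B(y;N)=C^*+O(\|f_N\|)$. □

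## 6. Conclusions

Uniformly bounded data and vanishing prices, taken together, restrict the decision problem itself. For (CP), no rewriting of the constraints achieves both on a set of parameters $q$ of positive measure. The upper limit in the dual objective of RSB is also indispensable. With uniformly bounded data and nonnegative carryover, some formulation of $K_0$ attains the dual optimum in that sense for every cost, while no formulation attains it with a convergent series outside a null set of the costs $a(q)$.

Two questions remain open. We do not know whether five is the least dimension in which this occurs. We also do not know the true dependence of the residual on the rank $r$, since the bound of Theorem 4.2 is doubly exponentially small in $r$.

## Appendix

**Proof of Lemma 5.2.** The normal $c(\cdot)$ is Lipschitz, and there is a $\gamma>0$ with

$$\gamma\|z-s\|^2\le S(s,z)\le\gamma^{-1}\|z-s\|^2\qquad(s,z\in\partial K).$$

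Fix a small $h>0$. Consider the $2^n$ grids of half-open cubes of side $h$ obtained by shifts in $\{0,h/2\}^n$. In each cube that meets $\partial K$, choose a base point on $\partial K$. Assign to each $s$ a grid in which it is at distance at least $h/4$ from the boundary of its cube.

For a pair $(s,z)$, work in the grid assigned to $s$. Let $j,l\in\mathbb Z^n$ index the cubes containing $s$ and $z$, and let $\bar s,\bar z$ be their base points. If $j\ne l$, then

$$S(s,z)\ge\tfrac1{16}\gamma h^2\|j-l\|_\infty^2.\tag{8}$$

Define

$$\tilde S(s,z)=(c(s)-c(\bar s))'\big((z-\bar z)-(s-\bar s)\big)+S(\bar z,z)-S(\bar s,s).$$

Then $\tilde S=S$ when $j=l$. Also $|\tilde S|\le Mh^2$ everywhere, for a constant $M\ge\gamma$ independent of $h$.

Choose an integer $m_0\ge2$ of order $h^{-1/2}$ such that $m_0(m_0+1)$ exceeds every value of $\|j-l\|_\infty$. For $t\in\mathbb Z^n$ put

$$\Phi(t)=\sum_{i=1}^n\ \sum_{m\in\{m_0,m_0+1\}}m^2\sin^2(\pi t_i/m).$$

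Then $\Phi(0)=0$ and $\Phi=O(1/h)$. Since the two moduli are coprime,

$$4\le\Phi(t)\le20n\|t\|_\infty^2\qquad\text{whenever }0<\|t\|_\infty<m_0(m_0+1).$$

Fix an integer $L$ with $L^2\ge672nM/\gamma$, and define

$$S^h(s,z)=\begin{cases}\tilde S(s,z)+Mh^2\,\Phi\big((j-l)/L\big)&\text{if }j\equiv l\pmod L,\\[2pt] \gamma h^2/32&\text{otherwise.}\end{cases}$$

For each grid and each pair of residue classes, this is a sum of a bounded number of products of a bounded function of $s$ and a bounded function of $z$. So the rank of $S^h$ is bounded independently of $h$. Moreover $\sup S^h=O(h)$, and (8) gives

$$S^h=S\quad\text{if }j=l,\qquad\qquad\gamma h^2/32\le S^h\le S/2\quad\text{if }j\ne l.\tag{9}$$

Choose $h_1>h_2>\cdots$ with $h_{k+1}<h_k/4$ and $\sup S^{h_{k+1}}\le\gamma h_k^2/64$. Put $S_k=S^{h_k}$ for $k\ge1$, and let $\Delta=S_{k-1}-S_k$.

If $j=l$ at level $k$, then the same holds at all earlier levels, and $\Delta(s,z)=0$. If $j\ne l$ at level $k$, then (9) leaves two cases. Either $S_{k-1}=S$ at this pair and $\Delta\ge S/2\ge\gamma h_k^2/32$, or $S_{k-1}\ge\gamma h_{k-1}^2/32$ and $\Delta\ge\gamma h_{k-1}^2/64$.

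Partition $\partial K$ into finitely many classes, according to the grid assigned at level $k$ and the cubes occupied in all the grids of that level. On a product $P_1\times P_2$ of classes, $\Delta$ is either identically zero or bounded below by a positive constant.

Write $\Delta(s,z)=f(s)'g(z)$ with $f,g$ bounded and finite dimensional. In the second case, cover $f(P_1)$ by finitely many cubes that meet it, so small that each vertex $w$ satisfies $w'g\ge0$ on $P_2$. For $s\in P_1$, the function $\Delta(s,\cdot)1_{P_2}$ is then a convex combination of the nonnegative functions $(w'g)1_{P_2}$. These functions, taken over all pairs of classes, generate the required cone. □
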